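# Optimal remainders for likelihood selection averaged with the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood selection among $p$ densities is often analysed through an average of the selected density and the best candidate. For a bounded likelihood ratio, Mitchell and van de Geer bounded the Kullback–Leibler risk of this average, with a remainder that grows like the square root of the approximation error. We determine the best possible remainder when the true law and the best candidate are given and the other candidates are least favourable. For $n$ test observations and $2\vee(1+\log_2 n)\le p\le e^n$, we find its order for every non-atomic law and every best candidate with finite divergence. Under growth and Lindeberg-type conditions we find its exact asymptotic value, an Orlicz norm of the shifted log-likelihood ratio. With a bounded ratio, the square root becomes a logarithm, which cannot be removed. With no condition on the ratio, the best leading constant for the midpoint is $3/2$. The upper bounds hold for all exp-concave losses.

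## 1. Introduction

Let $f_1,\dots,f_p$ be densities fitted on a training set, and let $\hat f$ be the one with the largest likelihood on an independent test set $Z_1,\dots,Z_n$ drawn from $f_0$. We want to compare $\hat f$ with the candidate $f_*$ closest to $f_0$ in Kullback–Leibler divergence. The divergence of $\hat f$ itself may be infinite, because $\hat f$ can vanish on a set that the test sample misses. A classical remedy, see (2) and (11), is to study
$$\alpha\hat f+(1-\alpha)f_*,\qquad 0<\alpha<1 .$$
In this note we determine how much worse than $f_*$ this average can be.

Mitchell and van de Geer (10, Section 1.3 and Lemma 4.2) take $\alpha=1/2$ and assume $f_0/f_*\le B$. With $\mathcal E_*$ the divergence of $f_*$ and $\Delta=(\log p)/n$, their bound exceeds $\mathcal E_*$ by a term of order $\sqrt{B\mathcal E_*\Delta}+B\Delta$. They conjecture that empirical risk minimization cannot in general have a remainder of order $\Delta$. For $\alpha=1$ this is known, and mirror averaging does attain that order; see (6). The lower bounds for $\alpha=1$ rest on near-ties between distant candidates. They say nothing about $\alpha<1$, because the average of two such candidates is better than either.

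That gain from averaging underlies the star and midpoint estimators of (1), (8) and (13). For bounded losses it leads to sharp oracle inequalities. Here the competitors of $f_*$ are unrestricted, and this turns out to change the rate.

The condition $f_0/f_*\le B$ has been weakened in (14) and recently in (7). It is absent from (9, Chapter 7) and (15), where a Hellinger or Rényi distance appears on the left-hand side. Conditions for returning to the excess risk, at the cost of a multiplicative factor, are studied in (5). Other estimators with Kullback–Leibler guarantees for arbitrary candidates are constructed in (3), for the well-specified case. We keep the same divergence on both sides, and we prove matching lower bounds for individual pairs $(f_0,f_*)$. We know of no earlier such bounds.

### 1.1. Notation

We condition on the training set. The observations $Z_1,\dots,Z_n$ are independent, $P$ is the average of their laws, and $P_n$ is the empirical measure. Probability and expectation for the test sample are written $\mathbf P$ and $\mathbf E$.

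Let $\gamma_f$, $f\in\mathbf F$, be losses with values in $(-\infty,\infty]$, indexed by a convex set $\mathbf F$. The target $f_0$ minimizes the risk over $\mathbf F$, its loss $\gamma_0$ is finite, and $\mathcal E(f):=P(\gamma_f-\gamma_0)$. Among $f_1,\dots,f_p\in\mathbf F$, let $f_*$ minimize $\mathcal E$ and let $\hat f$ minimize $P_n\gamma_f$, with ties broken arbitrarily. Write $\gamma_*:=\gamma_{f_*}$ and
$$\mathcal E_*:=\mathcal E(f_*),\qquad \hat{\mathcal E}_\alpha:=\mathcal E\big(\alpha\hat f+(1-\alpha)f_*\big),\qquad \Delta:=\frac{\log p}{n},$$
$$\xi:=\gamma_*-\gamma_0,\qquad v:=e^{-\xi},\qquad h^2:=1-P\sqrt v .$$
Throughout, $\mathcal E_*<\infty$, $2\le p\le e^n$, and $\alpha\in(0,1)$ is fixed. The positive constants $c,C,C_1,\dots$ and those in $\asymp$ depend only on $\alpha$.

In the *density model*, the observations are i.i.d. with a non-atomic law, $\mathbf F$ is the set of all densities, and $\gamma_f=-\log f$. Then $\xi=\log(f_0/f_*)$, and $h$ is the Hellinger distance between $f_0$ and $f_*$.

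### 1.2. Goal

In the density model, define
$$\mathcal R=\mathcal R(n,p,f_0,f_*):=\sup\big(\mathbf E\hat{\mathcal E}_\alpha-\mathcal E_*\big).$$
The supremum is over all lists of $p$ densities, with repetitions allowed, in which $f_*$ is a best member. Thus $\mathcal R$ is the smallest remainder in a sharp oracle inequality for the pair $(f_0,f_*)$. We show that for $p\ge1+\log_2n$,
$$\mathcal R\asymp 1\wedge\Big\{\Delta\log\Big(2+\frac{h^2}{\Delta}\Big)+\sup_{P(S)\le\Delta}P\big[(\xi_+\wedge n)1_S\big]\Big\}. \tag{1}$$
Under further conditions we also find the exact asymptotic value of $\mathcal R$.

The average is not an estimator, since it involves $f_*$. However, our upper bounds remain true with any fixed candidate of finite excess risk in the role of $f_*$. They therefore also bound the harm done by averaging a given baseline with the winner of a validation step.

### 1.3. Exp-concave loss

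We assume throughout that $f\mapsto e^{-\gamma_f(z)}$ is concave. Any exp-concave loss has this property after rescaling. No margin condition is imposed. We use two consequences.

First, as is well known (12),
$$Pe^{\gamma_0-\gamma_f}\le1,\qquad f\in\mathbf F. \tag{2}$$
Indeed, $0\le\mathcal E((1-x)f_0+xf)\le-P\log(1-x+xe^{\gamma_0-\gamma_f})$. Divide by $x$ and let $x\downarrow0$, using monotone convergence.

Second, with $\psi(r):=\log(1-\alpha+\alpha e^r)$,
$$\mathcal E(\alpha f+(1-\alpha)f_*)-\mathcal E_*\le D(f):=-P\psi(\gamma_*-\gamma_f), \tag{3}$$
with equality in the density model. The function $\psi$ is increasing, convex and 1-Lipschitz, and $\psi(r)\ge\alpha r\vee\log(1-\alpha)$. In particular $D(f)\le C$, and $D(f)>0$ implies $\mathcal E(f)>\mathcal E_*$.

### 1.4. Organization of the paper

Section 2 defines the remainder term. Sections 3, 4 and 5 treat a bounded likelihood ratio, power tails, and the absence of any tail condition. These cases are derived from the general theorems of Section 6. Section 7 contains the proofs.

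## 2. The remainder term

Let $x_\alpha$ be the positive root of $e^{\alpha x}=1+x$, so that $x_{1/2}\approx2.513$. Put
$$\phi(y):=y-1-\log y,\qquad w(x):=1\wedge\frac{x}{e^{\alpha x}-1},\qquad \Psi(x):=\phi(w(x)),$$
with $w(0):=1$. The function $\Psi$ is convex, vanishes on $[0,x_\alpha]$, and has slope tending to $\alpha$.

**Definition 2.1.** *For an integrable function $a\ge0$, let*
$$N(a):=\inf_{\tau>0}\ \tau\big\{\Delta+P\Psi(a/\tau)\big\}.$$

**Lemma 2.1.** *The functional $N$ is monotone, homogeneous and subadditive, and $|N(a)-N(a')|\le\alpha P|a-a'|$. Moreover,*
$$c\inf_{L>0}\big\{L\Delta+P(a-L)_+\big\}\le N(a)\le\inf_{L>0}\Big\{\frac{L\Delta}{x_\alpha}+\alpha P(a-L)_+\Big\}, \tag{4}$$
*and $N(1)\sim\Delta/x_\alpha$ as $\Delta\to0$.*

The infimum on the left of (4) is the integral over $(0,\Delta)$ of the decreasing rearrangement of $a$.

**Definition 2.2.** *Let $k(x):=-P\log(1-x+xv)$, and let $\eta$ be the largest $x\in[0,1/2]$ with $k(x)\le\Delta$. Set*
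$$b:=\log(1/\eta)+\xi_+ .$$

In the density model, $k(x)$ is the divergence caused by contaminating $f_0$ with a fraction $x$ of $f_*$. The remainder will be $N(b)$.

**Lemma 2.2.** *We have $1/\eta\le2\vee\{(\mathcal E_*\wedge2)/\Delta\}$, and $cx^2h^2\le k(x)\le Cxh^2$ on $[0,1/2]$. Consequently $\log(1/\eta)\asymp\log(2+h^2/\Delta)$.*

## 3. Bounded likelihood ratio

### 3.1. Upper bound

Under the condition used in (10), the remainder depends only logarithmically on both $B$ and $\mathcal E_*$.

**Lemma 3.1.** *Suppose that $\xi\le\log B$, where $B\ge1$, and let*
$$L:=\log B+\log\Big(2\vee\frac{\mathcal E_*\wedge2}{\Delta}\Big).$$
*Then*
$$\mathbf E\hat{\mathcal E}_\alpha\le\mathcal E_*+\Big(\frac{L}{x_\alpha}+C\sqrt L\Big)\Delta ,$$
*and for all $t>0$,*
$$\mathbf P\big(\hat{\mathcal E}_\alpha>\mathcal E_*+CL(\Delta+t/n)\big)\le e^{-t}.$$

### 3.2. Lower bounds

The constant $1/x_\alpha$ is exact, and the logarithm is present for every misspecified pair.

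**Lemma 3.2.** *Consider the density model, with $p\to\infty$ and $\Delta\to0$.*

*(i) Let $f_0$ and $f_*$ be uniform on $[0,1]$ and $[0,B]$, where $B\ge2$ and $\Delta\log(B/\Delta)\to0$. Then $\mathcal R\sim\Delta\log(B/\Delta)/x_\alpha$.*

*(ii) For every fixed pair $f_*\ne f_0$,*
$$\mathcal R\ge(1-o(1))\frac{\Delta\log(1/\Delta)}{2x_\alpha}.$$
*This is an asymptotic equality if $Pv=1$, $Pv^2<\infty$, and $Pv^{-s}<\infty$ for all $s>0$.*

The equality in (ii) covers, for example, two normal densities with equal variances and different means. The constant does not depend on how far apart the means are. So the analogue for $\alpha<1$ of the conjecture in (10) is true, but under their condition only by a logarithmic factor.

## 4. Power tails

**Lemma 4.1.** *In the density model, fix a pair with $P(\xi>y)\sim(M/y)^s$ as $y\to\infty$, where $M>0$ and $s>1$. If $p\to\infty$ and $\Delta\to0$, then*
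$$\mathcal R\sim\frac{s}{s-1}\big\{(s-1)H_s\big\}^{1/s}M\Delta^{1-1/s},\qquad H_s:=\int_{x_\alpha}^\infty\Psi'(x)x^{-s}\,dx .$$

An example is a Student density $f_0$ with $2s$ degrees of freedom and a normal $f_*$. The order $M\Delta^{1-1/s}$ also occurs in (10, Lemma 5.1), under a margin condition and a tail condition on the envelope of all the losses. Here only the loss of $f_*$ is restricted.

## 5. No tail condition

**Lemma 5.1.** *Without further assumptions,*
$$\mathbf E\hat{\mathcal E}_\alpha\le\Big(\sqrt{(1+\alpha)\mathcal E_*}+C\sqrt\Delta\Big)^2 .$$
*The factor $1+\alpha$ is optimal. There are sequences of density models with $\Delta\ll\mathcal E_*\to0$ of each of the following kinds:*

*(i) $p=2$ and $\mathbf E\hat{\mathcal E}_\alpha/\mathcal E_*\to1+\alpha$;*

*(ii) $p=n$ and $\hat{\mathcal E}_\alpha/\mathcal E_*\ge1+\alpha-o(1)$ with probability tending to one.*

## 6. General tails

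We now state the main results.

**Theorem 6.1.** *For every loss as in Section 1.3 and every list of candidates,*
$$\mathbf E\hat{\mathcal E}_\alpha\le\mathcal E_*+N(b)+C\sqrt{\Delta N(b)} . \tag{5}$$
*Moreover, for each $L\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\hat{\mathcal E}_\alpha\le\mathcal E_*+C\big\{P_n(b-L)_++L(\Delta+t/n)\big\}. \tag{6}$$

**Theorem 6.2.** *Consider a sequence of density models, in which $n,p,f_0,f_*$ and a level $T>0$ may all vary. Put $N_T:=N(b\wedge T)$, and assume*
$$p\to\infty,\qquad N_T\to0,\qquad \Delta+T/n=o(N_T).$$
*Then there are lists of $p$ densities with best member $f_*$ such that $\hat{\mathcal E}_\alpha\ge\mathcal E_*$ always, and*
$$\hat{\mathcal E}_\alpha\ge\mathcal E_*+(1-o(1))N_T$$
*with probability tending to one.*

The two theorems and Lemma 2.1 give the following.

**Corollary 6.1.** *(Asymptotics) In a sequence of density models, suppose that $p\to\infty$, $N(b)\to0$, and $\Delta+T/n+P(b-T)_+=o(N(b))$ for some levels $T>0$. Then $\mathcal R\sim N(b)$.*

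**Theorem 6.3.** *In the density model, (1) holds for every pair $(f_0,f_*)$ with $\mathcal E_*<\infty$, whenever $2\vee(1+\log_2n)\le p\le e^n$.*

The least favourable competitors explain the form of $b$. Each moves slightly from $f_*$ towards $f_0$, which frees mass of order $\Delta/\eta$ at no cost in expected log-likelihood. It places this mass on a set of probability of order $\Delta$, and gains about $b(Z_i)$ from each observation there. The luckiest competitor can then afford to be worse than $f_*$ elsewhere.

## 7. Proofs

Write $g:=1-\eta+\eta v\ge1/2$ and $m:=1-Pv$. By (2), $m\ge0$ and $Pg\le1$. We shall use
$$k(x)=xm+P\phi(1-x+xv),\qquad \phi(1+y)\asymp|y|\wedge y^2\quad(y\ge-1/2). \tag{7}$$

### 7.1. Proofs for Section 2

We first collect the properties of $\Psi$. Differentiation in $\rho$ shows that
$$\Psi(x)=\max_{0\le\rho\le1}\big\{\log(1-\rho+\rho e^{\alpha x})-\rho x\big\},$$
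with maximizer $\rho(x)=\{1/x-1/(e^{\alpha x}-1)\}_+$ for $x>0$. Hence $\Psi$ is convex. Put $\sigma(x):=\rho e^{\alpha x}/(1-\rho+\rho e^{\alpha x})$, where $\rho=\rho(x)$. Then
$$\Psi'=\alpha\sigma-\rho ,$$
and $\Psi'$ increases continuously from $0$ to $\alpha$.

The function $J(x):=x\Psi'(x)-\Psi(x)$ equals the divergence of Bernoulli$(\sigma)$ from Bernoulli$(\rho)$. It is continuous, nondecreasing and unbounded, and $J(x)\le\alpha x$. For $x>x_\alpha$ this divergence is at least $\sigma\phi(\rho/\sigma)$, and $\rho\le\alpha\sigma$. Therefore
$$\rho\le\sigma\le J/\phi(\alpha). \tag{8}$$

Suppose that $a$ is integrable and bounded away from zero. The convex function of $\tau$ in Definition 2.1 has derivative $\Delta-PJ(a/\tau)$. So it has a minimizer $\tau$, and
$$PJ(a/\tau)=\Delta,\qquad N(a)=P\big[a\Psi'(a/\tau)\big]. \tag{9}$$

Finally, $\Lambda(x):=\log\int_0^\alpha e^{sx}ds$ has derivative in $[\alpha/2,\alpha]$ for $x\ge0$, and $w=1\wedge e^{-\Lambda}$. Together with the convexity of $\Psi$, this gives
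$$c(x-2x_\alpha)_+\le\Psi(x)\le-\log w(x)\le\alpha(x-x_\alpha)_+ . \tag{10}$$

**Proof of Lemma 2.1.** The first assertions hold because $\Psi$ is nondecreasing, convex and $\alpha$-Lipschitz. Inequality (4) follows from (10), with $L=2x_\alpha\tau$ on the left and $L=x_\alpha\tau$ on the right.

Next, $N(1)=\inf_x(\Delta+\Psi(x))/x\le\Delta/x_\alpha$. For any $X>x_\alpha$, this infimum is at least $(\Delta\wedge\Psi(X))/X$. Let $\Delta\to0$ and then $X\downarrow x_\alpha$. $\square$

**Proof of Lemma 2.2.** By convexity, $k(x)\le xk(1)=x\mathcal E_*$. Also $k(x)\le-\log(1-x)\le2x$ on $[0,1/2]$. This proves the first claim. The others follow from (7), since $2h^2=m+P(\sqrt v-1)^2$ and $(\sqrt v-1)^2\asymp|v-1|\wedge(v-1)^2$. $\square$

### 7.2. Proofs for Sections 3–5

**Proof of Lemma 3.1.** Lemma 2.2 gives $b\le L$, so $N(b)\le L\Delta/x_\alpha$. Apply (5), and apply (6) with $L\vee1$. $\square$

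**Proof of Lemma 3.2.** (i) Here $x/2\le k(x)\le2x$, so $\eta\asymp\Delta$. Thus $b$ is the constant $\log(B/\Delta)+O(1)$. Use Lemma 2.1 and Corollary 6.1 with $T=b$.

(ii) Take $T=\log(1/\eta)$. By Lemma 2.2,
$$\tfrac12\log(1/\Delta)-O(1)\le T\le\log(2/\Delta).$$
Since $N_T\sim T\Delta/x_\alpha$, Theorem 6.2 gives the lower bound.

Under the additional assumptions, (7) gives $k(x)=O(x^2)$, so $T=\frac12\log(1/\Delta)+O(1)$. For each $\varepsilon>0$,
$$P\big(\xi_+-\varepsilon\log(1/\Delta)\big)_+\le\varepsilon\Delta Pe^{\xi_+/\varepsilon}=O(\Delta).$$
Use (4) with $L=T+\varepsilon\log(1/\Delta)$, then (5), and let $\varepsilon\downarrow0$. $\square$

**Proof of Lemma 4.1.** As $\tau\to\infty$,
$$P\Psi(\xi_+/\tau)=\int_{x_\alpha}^\infty\Psi'(x)P(\xi>\tau x)\,dx\sim H_s(M/\tau)^s .$$
The function $\tau P\Psi(\xi_+/\tau)$ is positive and nonincreasing, so only large $\tau$ matter as $\Delta\to0$. Minimizing $\tau\Delta+H_sM^s\tau^{1-s}$ shows that $N(\xi_+)$ has the asserted asymptotic value. So does $N(b)$, because $0\le N(b)-N(\xi_+)\le\Delta\log(2/\Delta)/x_\alpha$.

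With $T=n^{1/s}$, we have $T/n+P(b-T)_+=O(n^{1/s-1})=o(N(b))$. Hence Corollary 6.1 applies. $\square$

**Proof of Lemma 5.1.** We have $\mathcal E_*=m+P\phi(v)\ge P(\xi-1)_+$. Taking $L=\log(e/\eta)$ in (4) and using Lemma 2.2,
$$N(b)\le\alpha\mathcal E_*+C\big(\Delta+\sqrt{\Delta\mathcal E_*}\big).$$
The upper bound now follows from (5).

For the examples, let $f_0$ be uniform on $[0,1]$. On $[0,1]$, let $f_*=\exp(-K1_S)$ with $S=[0,q]$, so that $\mathcal E_*=qK$. Missing mass is placed outside $[0,1]$.

(i) Take $K=\sqrt n$ and $q=n^{-5/4}$. Let the second candidate equal $1$ on $S$ and $e^{-K/n}$ on $(q,1]$. For large $n$ it is worse than $f_*$. It is selected exactly when the sample meets $S$, which has probability $(1+o(1))nq\to0$. In that case
$$\hat{\mathcal E}_\alpha\ge-(1-q)\psi(-K/n)\sim\alpha K/n .$$
Hence $\mathbf E\hat{\mathcal E}_\alpha\ge(1+\alpha-o(1))qK$.

(ii) Take $K=\log n$ and $q=\sqrt{\log n}/n$, so that $q=o(\Delta)$. For every fixed $X>0$,
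$$N(K1_S)=K\inf_x\frac{\Delta+q\Psi(x)}x\ge K\,\frac{\Delta\wedge q\Psi(X)}{X}.$$
Since $\Psi(X)/X\to\alpha$ as $X\to\infty$, we get $(\alpha-o(1))\mathcal E_*\le N(b\wedge K)\le K\Delta/x_\alpha$. Apply Theorem 6.2 with $T=K$. $\square$

### 7.3. Proofs for Section 6

#### 7.3.1. Preparatory lemmas

The upper bound rests on a pointwise inequality. Its weight $W$ discounts the observations at which $f_*$ is poor, and is the same for all candidates.

**Lemma 7.1.** *There is $\lambda_0>0$, depending only on $\alpha$, with the following property. For $0<\lambda\le\lambda_0$, put*
$$\theta:=\lambda^2\eta,\quad \lambda':=\lambda-\theta/\alpha,\quad \tilde b:=(1+\lambda)b+4\log(1/\lambda),\quad W:=w(\lambda\tilde b).$$
*Then for all $u\ge0$,*
$$W(u^{\alpha\lambda}-1)\le\lambda'\psi(\log u)+\theta v(u-1)+C\lambda(1-W)^2+C\lambda^2\phi(g).$$

**Proof.** We decrease $\lambda_0$ as needed.

*The case $u\le2$.* Write $\delta=u-1\in[-1,1]$. Choose $\kappa>0$ with $2^{1-\kappa}>1+\alpha$, and let
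$$F(\delta):=\frac{\log(1+\alpha\delta)}\alpha-\frac{u^\kappa-1}\kappa,\qquad\text{so that}\qquad F'(\delta)=\frac{u^{1-\kappa}-1-\alpha\delta}{(1+\alpha\delta)u^{1-\kappa}} .$$
The numerator of $F'$ is concave, vanishes at $0$ and is positive at $1$. The denominator is at most $4$. So $F'(\delta)/\delta\ge c$, and $F(\delta)\ge c\delta^2/2$. Since $(u^\kappa-1)/\kappa$ increases with $\kappa$, we get, for $\alpha\lambda\le\kappa$,
$$u^{\alpha\lambda}-1\le\lambda\big\{\log(1+\alpha\delta)-2c_1\delta^2\big\}.$$
The expression in braces is at most $C|\delta|$ in absolute value. Multiply by $W$ and use $C(1-W)|\delta|\le c_1\delta^2+C'(1-W)^2$. This gives
$$W(u^{\alpha\lambda}-1)\le\lambda\log(1+\alpha\delta)-c_1\lambda\delta^2+C'\lambda(1-W)^2 .$$
With $y:=g-1=\eta(v-1)$,
$$\lambda\log(1+\alpha\delta)\le\lambda'\log(1+\alpha\delta)+\theta v\delta-\lambda^2y\delta .$$
Finally $|y\delta|\le(|y|\wedge y^2)+\delta^2\le C\phi(g)+\delta^2$. The claim follows when $\lambda\le c_1$.

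*The case $u>2$.* All terms on the right of the claim are now nonnegative. Put $r=\log u$ and $r_0=\tilde b-\log(1/\lambda)$.

By convexity, $\psi(r)\ge r\log_2(1+\alpha)$, and $\log_2(1+\alpha)>\alpha$. Hence there is $x_0>0$, depending only on $\alpha$, such that $e^{\alpha\lambda r}-1\le\lambda'\psi(r)$ whenever $\lambda r\le x_0$.

For $0<r\le r_0$, the bound $\Lambda'\ge\alpha/2$ gives
$$W(e^{\alpha\lambda r}-1)\le\lambda r\,e^{\Lambda(\lambda r)-\Lambda(\lambda\tilde b)}\le\lambda r\exp\{-\tfrac\alpha2\lambda\log(1/\lambda)\}. \tag{11}$$
If also $\lambda r>x_0$, then $\psi(r)\ge r+\log\alpha$ yields $\lambda'\psi(r)\ge(1-C\lambda)\lambda r$. For small $\lambda$ this exceeds the right-hand side of (11).

For $r>r_0$, use (11) at $r_0$ to obtain
$$Wu^{\alpha\lambda}\le(1+\lambda r_0)e^{r-r_0}\le3e^{\lambda b}e^{r-r_0}.$$
Since $\eta v\ge e^{-b}$, we also have
$$\theta v(u-1)\ge\tfrac12\lambda^2e^{r-b}=\frac{1}{2\lambda}e^{\lambda b}e^{r-r_0},$$
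which is at least as large when $\lambda\le1/6$. $\square$

For the lower bounds it suffices to construct nonnegative functions $f_j$ with integral at most one and $D(f_j)>0$. Indeed, add the missing mass as a multiple of $f_01_S$, where $P(S)>0$ is arbitrarily small. This lowers $D(f_j)$ by at most
$$P\big[1_S\log\{1+C/(vP(S))\}\big],$$
which tends to zero with $P(S)$ because $P\xi_+<\infty$. The likelihoods change with probability at most $nP(S)$. By the remark after (3), $f_*$ is a best member of the resulting list.

Define the finite non-atomic measure $\nu(S):=P[(1\vee v)1_S]$.

**Lemma 7.2.** *In the density model, let $\Delta\le d\le1$ and $K\ge0$. Let $\beta$ be a function and $S$ a set with*
$$0\le\beta\le(b-K)_+1_S,\qquad \nu(S)\le e^K\Delta/4 .$$
*Then $f:=1_{\{f_0>0\}}f_*e^{\beta-d}/g$ has integral at most one, and*
$$D(f)\ge\alpha(1-e^{-d})-P\beta-C\Delta .$$

**Proof.** Jensen's inequality gives $P(1/g)\ge1+k(\eta)$. Hence
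$$P(v/g)=\frac{1-(1-\eta)P(1/g)}\eta\le1-\frac{k(\eta)}{2\eta}.$$
Since $ve^b=(1\vee v)/\eta$, we have $P[v(e^\beta-1)/g]\le2e^{-K}\nu(S)/\eta\le\Delta/(2\eta)$. So the integral of $f$ is at most
$$e^{-d}\Big\{1+\frac{\Delta-k(\eta)}{2\eta}\Big\}.$$
If $\eta<1/2$, then $k(\eta)=\Delta$. If $\eta=1/2$, the bound is at most $e^{-d}(1+\Delta)$. In both cases it is at most one.

Next, by (7), $P(1/g)=1+\eta m+P[(g-1)^2/g]\le1+C\Delta$. As $\psi$ is 1-Lipschitz and $\psi(r)\le\alpha(e^r-1)$,
$$D(f)\ge-P\beta-P\psi(-d-\log g)\ge-P\beta+\alpha\{1-e^{-d}P(1/g)\}.\qquad\square$$

#### 7.3.2. Main proofs

**Proof of Theorem 6.1.** Apply Lemma 7.1 with $u=u_j:=e^{\gamma_*-\gamma_{f_j}}$ and integrate. By (2), $P[v(u_j-1)]\le m$. By (7), $\eta m+P\phi(g)\le\Delta$. Therefore
$$P(Wu_j^{\alpha\lambda})-1\le-\lambda'D(f_j)+A,$$
where
$$A:=P(W-1)+C\lambda P(1-W)^2+C\lambda^2\Delta .$$
Independence and the inequality $y\le e^{y-1}$ give
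$$\mathbf E\prod_{i=1}^n(Wu_j^{\alpha\lambda})(Z_i)\le\exp\{n(A-\lambda'D(f_j))\}.$$
Divide by the right-hand side and sum over $j$. Keep only the selected index, for which $\prod_iu_j(Z_i)\ge1$. We obtain
$$\mathbf E\exp\big\{n\big(\lambda'D(\hat f)+P_n\log W-A-\Delta\big)\big\}\le1. \tag{12}$$

To prove (6), take $\lambda=c/L$ with $c$ small. Then $\lambda'\ge\lambda/2$, $A\le\Delta$, and $\lambda\{2L+4\log(1/\lambda)\}\le x_\alpha$. By (10), $-\log W\le2\lambda(b-L)_+$. Markov's inequality in (12), together with (3), gives (6).

To prove (5), apply Jensen's inequality in (12) and use $(1-W)^2\le2\phi(W)$. This yields
$$\mathbf ED(\hat f)\le(1+C\lambda)\frac{\Delta+P\Psi(\lambda\tilde b)}\lambda .$$
Let $\tau$ attain $N(b)$, and put $y:=\sqrt{N(b)/\Delta}$. Then $\tau\le y^2$. Also $y\ge c$, by (4) and $b\ge\log2$. Choose
$$1/\lambda:=\tau+1+C_1y,$$
with $C_1$ so large that $\lambda\le\lambda_0$ and $4\log(1/\lambda)\le x_\alpha C_1y$.

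The number $\mu:=\lambda(1+\lambda)\tau$ satisfies $1-\mu\ge\lambda C_1y$. Thus $\lambda\tilde b\le\mu b/\tau+(1-\mu)x_\alpha$, and convexity gives $\Psi(\lambda\tilde b)\le\mu\Psi(b/\tau)$. It follows that
$$\mathbf ED(\hat f)\le(1+C\lambda)\big\{N(b)+(1+C_1y)\Delta\big\}\le N(b)+C'y\Delta ,$$
where the last step uses $\lambda\le1/(C_1y)$. By (3), this proves (5). $\square$

**Proof of Theorem 6.2.** We use a random covering argument, as in rate distortion theory (4, Chapter 10). Fix a small $\varepsilon>0$, and choose $X$ with $\Psi'(X)\ge(1-\varepsilon)\alpha$. The constants $C,C_2$ below do not depend on $\varepsilon$.

*Step 1: choice of intensities.* Put $a:=b\wedge T$. By (9), applied with $(1-\varepsilon)\Delta$ in place of $\Delta$, there is $\tau$ with
$$PJ(a/\tau)=(1-\varepsilon)\Delta,\qquad P[a\Psi'(a/\tau)]\ge(1-\varepsilon)N_T .$$
Define functions on the sample space by $x:=(a/\tau)\wedge X$, $\rho:=\rho(x)$ and $\sigma:=\sigma(x)$. By the choice of $X$ and by (8),
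$$PJ(x)\le(1-\varepsilon)\Delta,\qquad P\sigma\le C\Delta,\qquad P[a(\alpha\sigma-\rho)]\ge(1-2\varepsilon)N_T .$$
Since $P(a\sigma)\le LP\sigma+P(a-L)_+$ for every $L>0$, (4) gives $P(a\sigma)\le CN_T$.

On $\{v>1\}$ the function $x$ takes its smallest value. There $J(x)\le PJ(x)\le\Delta$, and so $\rho\le C\Delta$. As $Pv\le1$, it follows that $\int\rho\,d\nu\le C_2\Delta$ for some $C_2\ge1$.

Set $K:=\log(8C_2)$, $\beta:=(a-K)_+$ and $G:=P(\beta\sigma)$. Then
$$\alpha G-P(\beta\rho)\ge(1-2\varepsilon)N_T-C\Delta . \tag{13}$$
In particular, eventually $G\asymp N_T$.

*Step 2: random marks.* Given the sample, attach independent marks $\omega_i\in\{0,1\}$. Their success probabilities are $\rho(Z_i)$ under a law $\mathbf Q_0$, and $\sigma(Z_i)$ under a law $\mathbf Q_1$. The log-likelihood ratio of $\mathbf Q_1$ to $\mathbf Q_0$ is
$$U=\sum_{i=1}^n\big\{\alpha x(Z_i)\omega_i-\log(1-\rho+\rho e^{\alpha x})(Z_i)\big\}.$$
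Under $\mathbf Q_1$, its mean is $nPJ(x)\le(1-\varepsilon)\log p$. The $i$th term is at most $X\omega_i+e^X\rho(Z_i)$ in absolute value. So for fixed $\varepsilon$ the variance of $U$ is $O(nP\sigma)=O(\log p)$.

Under the same law, $V:=n^{-1}\sum_i\beta(Z_i)\omega_i$ has mean $G$ and variance at most $TG/n=o(G^2)$. By Chebyshev's inequality, the event
$$E:=\{U\le(1-\varepsilon/2)\log p,\ V\ge(1-\varepsilon)G\}$$
satisfies $\mathbf Q_1(E)\to1$. Hence, with probability tending to one over the sample,
$$\mathbf Q_0(E\mid Z_1,\dots,Z_n)\ge\tfrac12p^{-1+\varepsilon/2}.$$
Among $p-1$ conditionally independent markings drawn under $\mathbf Q_0$, at least one therefore has $V\ge(1-\varepsilon)G$, with probability tending to one.

*Step 3: from marks to sets.* Partition the sample space into finitely many cells of $\nu$-measure at most $\zeta$, on each of which $\rho$ varies by at most $\zeta$. Form independent random sets $S_2,\dots,S_p$ by including each cell independently, with probability equal to the infimum of $\rho$ on it.

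The observations fall in distinct cells with probability at least $1-n^2\zeta$. So the joint law of the sample and the indicators $1_{S_j}(Z_i)$ is within total variation $(n^2+np)\zeta$ of the law in Step 2. The variables $\nu(S_j)$ and $P(\beta1_{S_j})$ have means at most $C_2\Delta$ and $P(\beta\rho)$, and variances at most $2\zeta$ and $T^2\zeta$.

Take $\zeta$ small enough for each member of the sequence. By Fubini's theorem we can then fix sets with
$$\nu(S_j)\le2C_2\Delta,\qquad P(\beta1_{S_j})\le P(\beta\rho)+\Delta\qquad(2\le j\le p),$$
and
$$\mathbf P\Big(\max_jP_n(\beta1_{S_j})\ge(1-\varepsilon)G\Big)\to1. \tag{14}$$

*Step 4: the candidates.* Let $f_1=f_*$. For $j\ge2$, take $f_j$ from Lemma 7.2, with the function $\beta1_{S_j}$ and $d:=(1-2\varepsilon)G$. The lemma eventually applies, since $\Delta\ll d\to0$. By (13), uniformly in $j\ge2$,
$$D(f_j)\ge(1-C\varepsilon-o(1))N_T>0 .$$
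On the event in (14), some $j$ has $P_n\log(f_j/f_*)\ge\varepsilon G-P_n\log g$. Because $Pg\le1$,
$$\mathbf P(P_n\log g\ge\varepsilon G)\le e^{-n\varepsilon G}\to0 .$$
So with probability tending to one, $f_*$ is not selected. Let $\varepsilon\to0$ sufficiently slowly. $\square$

**Proof of Theorem 6.3.** Let $q$ be the decreasing rearrangement of $b\wedge n$, and put $I(y):=\int_0^yq$. Since $\log(1/\eta)\le\log(2/\Delta)\le2n$, we have $b\wedge n\asymp\log(1/\eta)+(\xi_+\wedge n)$. By Lemma 2.2, (1) is equivalent to
$$\mathcal R\asymp Y:=1\wedge I(\Delta).$$

*Upper bound.* Always $\hat{\mathcal E}_\alpha-\mathcal E_*\le C$. Put $L:=1\vee q(\Delta)$, and note that $L\asymp q(\Delta)$. If $L>n/2$, then $I(\Delta)\ge c$ and there is nothing more to prove.

Otherwise (6) remains true, for a larger $C$, with $b\wedge n$ in place of $b$. Indeed, a single observation with $b>n$ makes $P_n(b\wedge n-L)_+\ge1/2$. Integrating over $t$ gives
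$$\mathcal R\le C\{P(b\wedge n-L)_++L\Delta\}\le C'I(\Delta).$$

*First lower bound: $\mathcal R\ge c\Delta$.* The set $\{v\le2\}$ has probability at least $1/2$. Choose in it disjoint sets $S_2,\dots,S_p$, each of probability $\alpha/(16np)$. Put
$$f_j:=f_*\exp\{(\log p)1_{S_j}-\Delta/2\}\quad\text{on }\{f_0>0\}.$$
Its integral is at most $e^{-\Delta/2}(1+1/(8n))\le1$, and
$$D(f_j)\ge\alpha(1-e^{-\Delta/2})-P(S_j)\log p\ge\alpha\Delta/8 .$$
One of these candidates beats $f_*$ whenever the sample meets $\bigcup_jS_j$. This has probability at least $1-e^{-\alpha/32}$.

*Second lower bound: $\mathcal R\ge cI(1/n)$.* Let $S$ be a set of probability $\alpha/(16n)$ on which $v$ is smallest. On $S$ we have $v\le2$ and $g\le3/2$. Moreover $\nu(S)\le\Delta/4$ and $P[(b\wedge n)1_S]\ge cI(1/n)$.

Fix a large $C_3\ge4$. For each integer $l$ with $C_3\log p\le2^l\le n$, put
$$S_l:=S\cap\{2^l\le b\wedge n<2^{l+1}\}.$$
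Take $f^{(l)}$ from Lemma 7.2, with $K=0$, $\beta=2^l1_{S_l}$ and $d=2^{l-1}/n$. For $C_3$ large enough, $D(f^{(l)})\ge\alpha2^l/(8n)$. There are at most $\log_2n\le p-1$ such candidates, and we fill the list with copies of $f_*$.

Let $E_l$ be the event that exactly one observation lies in $S$, and that it lies in $S_l$. Then
$$\mathbf P(E_l)\ge\tfrac{15}{16}nP(S_l),\qquad \mathbf E\Big[1_{E_l}\prod_ig(Z_i)\Big]\le\tfrac32nP(S_l).$$
So $E_l\cap\{\prod_ig(Z_i)<4\}$ has probability at least $nP(S_l)/2$. On this event $f^{(l)}$ beats all other members of the list. Summing over $l$,
$$\mathcal R\ge\frac\alpha{16}\sum_l2^lP(S_l)\ge\frac\alpha{32}\Big\{P[(b\wedge n)1_S]-2C_3P(S)\log p\Big\}.$$
With the first lower bound, this gives
$$\Delta+I(1/n)\le C\mathcal R. \tag{15}$$

*Conclusion.* Suppose that $\mathcal R/Y\to0$ along some sequence of density models. By concavity, $I(\Delta)\le(1\vee\log p)I(1/n)$, so (15) forces $p\to\infty$.

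Put $T_0:=q(1/n)$, so that $T_0\le nI(1/n)$. By (4) and (15), eventually
$$N(b\wedge T_0)\ge c\{I(\Delta)-I(1/n)\}\ge cY/2 .$$
The map $T\mapsto N_T$ is continuous and vanishes at $0$. So we can choose $0<T\le T_0$ with $N_T=\sqrt{\mathcal RY}$. Then $N_T\to0$ and $\Delta+T/n\le C\mathcal R=o(N_T)$. Theorem 6.2 gives $\mathcal R\ge(1-o(1))\sqrt{\mathcal RY}$, which contradicts $\mathcal R/Y\to0$. Hence $\mathcal R\ge cY$. $\square$
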